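# A Sharp Penalization Threshold for Tikhonov Estimation of Structural Quantile Effects in Smooth Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the penalty may vanish in the instrumental quantile estimator of Gagliardini and Scaillet (2012). We treat infinitely smooth models, Sobolev penalties of finite order $l$, and polynomial tuning sequences, under a sign condition on the kernel and range restrictions on the exponents. Let $T$ be the sample size, $h$ the bandwidth for the regressor and outcome, and $J$ the effective number of instruments. The critical penalty is $\max\{\sqrt J,Jh\}/T$. If the penalty is larger by a power of $T$, the estimator is consistent in Sobolev norm in every identified model. If it is smaller by a power of $T$, then in every model its Sobolev norm diverges and, for $l\ge2$, it is inconsistent in $L^2$. For $l=1$, we exhibit both $L^2$ consistency and inconsistency below the threshold. Under injectivity and a source condition, we also find the exact rate exponent in a range where the estimator is consistent but its linear approximation fails.

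KEYWORDS: Instrumental quantile regression, Tikhonov regularization, many moments, inconsistency, degenerate U-process.

## 1. INTRODUCTION

CONSIDER THE NONSEPARABLE MODEL $Y=g(X,U)$, in which $g$ increases strictly in $U$, and $U$ is uniform on $(0,1)$ and independent of an instrument $Z\in\mathbb R^d$. The regressor $X\in[0,1]$ may be endogenous. For fixed $\tau\in(0,1)$, the structural quantile function $\varphi_0=g(\cdot,\tau)$ solves

$$m(\varphi,z):=P[Y\le\varphi(X)\mid Z=z]-\tau=0. \tag{1.1}$$

Gagliardini and Scaillet (GS, 2012) estimate $\varphi_0$ by minimizing a kernel estimate of the mean square of $m$, plus $\lambda$ times a squared Sobolev norm of order $l$. With bandwidth $h$ and negligible kernel bias, they prove that this Q-TiR estimator is consistent when $\lambda\gtrsim\log T/(Th^{d+1})$. The linear approximation behind their distribution theory is consistent as soon as $\lambda\to0$ and $T\lambda\to\infty$.

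Our main result locates the boundary between these two conditions. For infinitely smooth models, finite $l$, and the kernels and tuning sequences of Assumption 2, it is

$$\lambda^*=\frac1{Th^{1/2}}\quad(d=1),\qquad \lambda^*=\frac1{Th^{d-1}}\quad(d\ge2). \tag{1.2}$$

When $\lambda$ exceeds $\lambda^*$ by a power of $T$, identification suffices for consistency. When $\lambda$ is smaller by a power of $T$ and $l\ge2$, the estimator is inconsistent in $L^2$ in *every* such model. Neither exogeneity nor a source condition prevents this.

The failure starts from the oscillating functions with which GS prove ill-posedness. These mix neighboring quantile curves and nearly solve (1.1). We construct exponentially many of them and show that some improve on $\varphi_0$ in the sample. They fit the noise in the criterion, and they also gain from their length, because smoothing lowers the variance of the indicator along the fitted curve.

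The model goes back to Chernozhukov and Hansen (2005), and Horowitz and Lee (2007) study an $L^2$ penalty. When a penalty provides the regularization, the consistency theory of Chen and Pouzo (2012) for series first stages requires $\lambda$ to dominate the first-stage mean squared error. The kernel counterpart of that level is $1/(Th^d)$. The threshold (1.2) is smaller by a power of $T$ for every $d$, and we know of no earlier converse.

Several ingredients come from elsewhere. The decomposition of a criterion with $J$ moments into signal, variance, and a fluctuation of order $\sqrt J$ is familiar from Chao and Swanson (2005), Han and Phillips (2006), and Newey and Windmeijer (2009). Ai, Chen, and Wu (2026) use a related quadratic statistic to test restrictions on (1.1). Variance reduction by smoothing an indicator appears in Azzalini (1981) and Kaplan and Sun (2017). Its link with perimeter is standard in geometric analysis (see Esedoglu and Otto (2015)). The exponent $2/3$ in Section 4 reflects the scaling of Kim and Pollard (1990), which also arises in misspecified nonsmooth GMM (Hong and Li (2024)).

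Section 2 describes the criterion. Section 3 establishes the threshold, Section 4 gives rates, and Section 5 gives examples. The Appendix contains the proofs.

## 2. THE CRITERION IN SMOOTH NONSEPARABLE MODELS

We observe i.i.d. $(X_i,Y_i,Z_i)$, $i\le T$. As in GS, the moment restriction is used on $\mathcal Z=[0,1]^d$. Write $\|\cdot\|$ for the norm of $L^2[0,1]$, and $\|\varphi\|_H^2=\sum_{j=0}^l\|\nabla^j\varphi\|^2$ for that of $H^l[0,1]$, where $1\le l<\infty$. Put $\|v\|_Z^2=E[v(Z)^2\mid Z\in\mathcal Z]/(\tau(1-\tau))$.

ASSUMPTION 1: (i) *The density of $(X,Y,Z)$ is $C^\infty$ on $\mathbb R^{2+d}$ and vanishes unless $(x,y)\in[0,1]^2$. The density $f_Z$ is positive on $\mathcal Z$.* (ii) *For some $a_0>0$, $g$ is $C^\infty$ with $\partial_ug>0$ on $[0,1]\times[\tau-a_0,\tau+a_0]$.* (iii) *For the norm $\|\cdot\|$, the parameter set $\Theta\subset H^l[0,1]$ is bounded, is relatively closed, and has $\varphi_0$ in its relative interior.*

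We allow a bandwidth $h$ for $(X,Y)$ and a bandwidth $k$ for $Z$, and we set $J=k^{-d}$. Let $K$ be a kernel, $K_h=K(\cdot/h)/h$, and $\bar K(t)=\int_{-\infty}^tK$. Let $w_i(z)$ be the Nadaraya–Watson weights formed from the product kernel with bandwidth $k$. Define

$$b_\varphi(x,y)=\int_0^1K_h(x'-x)\,\bar K\Big(\frac{\varphi(x')-y}{h}\Big)dx',\qquad \hat m(\varphi,z)=\sum_iw_i(z)b_\varphi(X_i,Y_i)-\tau .$$

With $n=\#\{t:Z_t\in\mathcal Z\}$, the estimator $\hat\varphi$ is any measurable minimizer over $\Theta$ of

$$Q_T(\varphi)+\lambda\|\varphi\|_H^2,\qquad Q_T(\varphi)=\frac1{n\tau(1-\tau)}\sum_{t:Z_t\in\mathcal Z}\hat m(\varphi,Z_t)^2 .$$

The estimator of GS is the case $k=h$.

ASSUMPTION 2: (i) *The kernel $K$ is symmetric, $C^1$, supported in $[-1,1]$, and of order $r\ge2$. Moreover, $c_K:=\int\bar K(1-\bar K)>0$.* (ii) *The tuning sequences are deterministic, with $h\asymp T^{-\eta}$, $J\asymp T^\zeta$, and $\lambda\asymp T^{-\gamma}$, where*

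$$\eta,\zeta>0,\qquad 2\eta+\zeta<1,\qquad 0<\gamma<\min\{1,2r\eta\}.$$

Since $c_K=(2\pi)^{-1}\int(1-\hat K(t)^2)t^{-2}dt$, the sign condition holds whenever the Fourier transform satisfies $|\hat K|\le1$. This covers all nonnegative kernels and some kernels of every order. The restriction $2\eta+\zeta<1$ is the usual one for consistent estimation of the joint density. The restriction $\gamma<2r\eta$ is the bias condition of GS.

Let $B$ be the positive semidefinite matrix with entries

$$B_{ij}=\frac T{n\tau(1-\tau)}\sum_{t:Z_t\in\mathcal Z}w_i(Z_t)w_j(Z_t).$$

Put $\mu_\varphi(z)=E[b_\varphi(X,Y)\mid Z=z]-\tau$, $\mu_i=\mu_\varphi(Z_i)$, and $e_i=e_i(\varphi)=b_\varphi(X_i,Y_i)-\tau-\mu_i$. Then $TQ_T=(\mu+e)'B(\mu+e)$. The identity $\operatorname{Var}b=Eb(1-Eb)-E[b(1-b)]$ gives

$$TQ_T(\varphi)=\tau(1-\tau)\operatorname{tr}B+R(\varphi)+S(\varphi)-Jh\,\Pi(\varphi), \tag{2.1}$$

where

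$$\begin{aligned}
R(\varphi)&=\mu'B\mu+2\mu'Be+\textstyle\sum_iB_{ii}\{(1-2\tau)\mu_i-\mu_i^2\},\\
S(\varphi)&=e'Be-E[e'Be\mid Z_1,\dots,Z_T],\\
\Pi(\varphi)&=(Jh)^{-1}\textstyle\sum_iB_{ii}E[b_\varphi(1-b_\varphi)\mid Z=Z_i].
\end{aligned}$$

The term $R$ carries the signal $T\|m(\varphi)\|_Z^2$. The fluctuation $S$ has order $\sqrt J$ at a fixed function. The functional $\Pi$ behaves like a weighted length of the graph of $\varphi$ (Lemma A.4), and it enters with a negative sign. In directions where the signal vanishes, the scaled penalty $T\lambda$ must therefore compete with $\sqrt J$ and $Jh$.

## 3. CONSISTENCY AND INCONSISTENCY OF THE Q-TiR ESTIMATOR

### 3.1. *The Threshold*

Define

$$\gamma^*=1-\max\{\zeta/2,\ \zeta-\eta\}.$$

For $k=h$ we have $\zeta=d\eta$, and $T^{-\gamma^*}$ has the order given in (1.2).

ASSUMPTION 3: *If $\varphi\in\Theta$ and $\|m(\varphi)\|_Z=0$, then $\varphi=\varphi_0$.*

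PROPOSITION 1: *Under Assumptions 1–3, if $\gamma<\gamma^*$, then $\|\hat\varphi-\varphi_0\|_H\to0$ in probability.*

PROPOSITION 2: *Let Assumptions 1 and 2 hold with $\gamma>\gamma^*$.*

(a) *There is $c>0$ such that $P[\|\hat\varphi\|_H\ge T^c]\to1$.*

(b) *If $l\ge2$, then for every $\alpha>0$ there is $\varepsilon>0$ such that*

$$\liminf_{T\to\infty}P[\|\hat\varphi-\varphi_0\|>\varepsilon]\ge1-\alpha .$$

Thus, in smooth models, the bound $\gamma<1-\eta(d+1)$ of GS can be raised by $3\eta/2$ when $d=1$ and by $2\eta$ when $d\ge2$. For $l\ge2$ it can be raised no further. We do not treat the boundary case $\gamma=\gamma^*$.

REMARK 1: The range in Proposition 2 is nonempty even for $r=2$ and $k=h$. Take $2/9<\eta<1/3$ if $d=1$, and $1/(d+3)<\eta<1/(d+2)$ if $d\ge2$. Separate bandwidths provide a remedy: the bias condition involves only $h$, and $\gamma^*\to1$ as $\zeta\to0$.

### 3.2. *The First-Order Penalty*

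Part (b) of Proposition 2 does not extend to $l=1$. When the length term dominates, the estimator then seeks regions of high density, and these may or may not lie along $\varphi_0$. Let $f(x,y|z)$ be the density of $(X,Y)$ given $Z=z$, and put

$$\bar f(x,y)=\int_{\mathcal Z}f(x,y|z)\,dz,\qquad \Psi(\varphi)=\int_0^1\bar f(x,\varphi(x))^2dx .$$

PROPOSITION 3: *Let Assumptions 1 and 2 hold with $l=1$, $K\ge0$, $\zeta\ge2\eta$, and $\gamma>\gamma^*$. For every smooth 1-periodic $\psi$ with mean zero and small enough supremum norm,*

$$\Psi(\hat\varphi)\ge\int_0^1\Psi\big(g(\cdot,\tau+\psi(y))\big)dy-o_p(1). \tag{3.1}$$

*This has two consequences.*

(a) *If $u\mapsto\Psi(g(\cdot,u))$ has a positive second derivative at $\tau$, then $P[\|\hat\varphi-\varphi_0\|>\varepsilon]\to1$ for some $\varepsilon>0$.*

(b) *If $\varphi_0(x)$ is the unique maximizer of $\bar f(x,\cdot)$ for almost every $x\in[0,1]$, and $\Theta=\{\varphi\in H^1:\|\varphi\|\le C_0\}$, then $\|\hat\varphi-\varphi_0\|\to0$ in probability.*

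Section 5 shows that both cases occur. For $k=h$, the condition $\zeta\ge2\eta$ means $d\ge2$. For $l=d=1$ we obtain divergence in Sobolev norm, but we leave the $L^2$ behavior below the threshold open. That case resembles the critical random variational problem of Otto, Palmieri, and Wagner (2025).

## 4. RATE OF CONVERGENCE OF THE Q-TiR ESTIMATOR

Let $A\psi(z)=\int f(x,\varphi_0(x)|z)\psi(x)dx$ be the derivative of $m$ at $\varphi_0$. The next condition follows from Assumptions 3 and 4(i) of GS.

ASSUMPTION 4: *The operator $A$ is injective on $L^2[0,1]$. There is $w$ with $\|w\|_Z<\infty$ such that $\langle\varphi_0,\psi\rangle_H=\langle w,A\psi\rangle_Z$ for all $\psi\in H^l$.*

Write $V_T\prec W_T$ if $P[V_T\le T^\kappa W_T]\to1$ for every $\kappa>0$. Define

$$\delta_T=\sqrt\lambda+\frac{T^{-1/2}+h^r+J/T}{\sqrt\lambda}+\frac{Jh}{T\lambda},\qquad
\rho_T=\min\Big\{\Big(\frac{\sqrt J}{T\lambda}\Big)^{2/3},\ \frac{\sqrt{J/h}}{T\lambda}\Big\}.$$

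PROPOSITION 4: *Let Assumptions 1–4 hold with $\gamma<\gamma^*$.*

(a) $\|\hat\varphi-\varphi_0\|_H\prec\delta_T+\rho_T$.

(b) *If $\rho_T\ge T^{\theta_0}\delta_T$ for some $\theta_0>0$ and all large $T$, then $\rho_T\prec\|\hat\varphi-\varphi_0\|_H$. If also $l\ge2$, then $\rho_T\prec\|\hat\varphi-\varphi_0\|$.*

For comparison, let $(\nu_j,\phi_j)$ be the $H^l$-orthonormal eigensystem of $A^*A$. The linear approximation of GS has integrated variance $T^{-1}\sum_j\nu_j(\lambda+\nu_j)^{-2}\|\phi_j\|^2$. This is $O(1/(T\lambda))$, because the embedding of $H^l$ in $L^2$ is Hilbert–Schmidt. Its squared bias is $O(\lambda)$ under Assumption 4. In case (b) with $l\ge2$, it therefore understates the $L^2$ error by a power of $T$. This occurs outside the range of tuning sequences for which GS claim normality.

REMARK 2: Take $k=h$, $d\le2$, $\gamma\ge1/2$, and $2r\eta\ge1$. If $\gamma\le1-\eta(d+1)$, part (a) gives the bound $(T\lambda)^{-1/2}$. If $1-\eta(d+1)<\gamma<\gamma^*$, part (b) applies. So the line at which GS stop proving consistency is exactly the line at which this bound fails. For $d=1$, $h\asymp T^{-1/5}$, $r=4$, and $l\ge2$, the results are as follows.

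| Penalty exponent | $L^2$ error |
|---|---|
| $1/2\le\gamma\le3/5$ | at most $T^{-(1-\gamma)/2+o_p(1)}$ |
| $3/5<\gamma<9/10$ | $T^{-(2/3)(9/10-\gamma)+o_p(1)}$ |
| $9/10<\gamma<1$ | bounded away from zero in probability |

## 5. EXAMPLES

Let $Z$ have a smooth, compactly supported density that is a positive constant on $\mathcal Z$. Let $p_0$ be a smooth density on $\mathbb R$ that is positive exactly on $(0,1)$, with orthonormal polynomials $P_j$. Given $(U,Z)=(u,z)$, let $X$ have density

$$p_0(x)\Big[1+\sum_{j\ge1}\beta_jP_j(x)\cos(\pi jz_1)+\beta_0P_1(x)(u-\tau)^2\Big].$$

The $\beta_j>0$ are small and decrease fast enough for the bracket to be smooth and at least $1/2$. The last term makes $X$ endogenous.

Set $Y=\varphi_0(X)+F_V^{-1}(U)$. Here $\varphi_0$ is smooth with values in $[1/3,2/3]$, the density $f_V$ is smooth and positive exactly on $(-1/4,1/4)$, and $F_V(0)=\tau$. With $\Theta=\{\varphi\in H^l:\|\varphi\|\le1\}$, Assumption 1 holds, as do Assumptions A.1 and A.3 of GS.

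Put $v=F_V(\varphi-\varphi_0)-\tau$. If $m(\varphi)=0$, the cosine coefficients give $\int p_0P_jv=0$ for all $j\ge1$. Hence $v$ is constant, and then $m(\varphi)=v=0$. This proves Assumption 3. The same argument shows that $A$ is injective.

For the source condition, define $\varrho$ by $\langle\varrho,\psi\rangle_H=\int p_0\psi$ for all $\psi$. It solves a linear differential equation with smooth data, so it is smooth. The function $\varrho-1$ has mean zero, whence

$$\|\varrho-1\|_H^2\le\|\varrho-1\|_\infty\le\|\varrho'\|/\sqrt3 .$$

It follows that $\|\varrho-1\|_\infty\le1/3$. Thus $\varphi_0=\varrho/2$ is admissible, and Assumption 4 holds with a constant $w$.

Finally, the second derivative of $f_V(F_V^{-1}(u))^2$ at $\tau$ is $2f_V''(0)/f_V(0)$. For small $\beta_0$, case (a) of Proposition 3 therefore applies if $f_V''(0)>0$. Case (b) applies if $f_V$ has a unique, nondegenerate maximum at zero.

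## APPENDIX: AUXILIARY RESULTS AND PROOFS

### A.1. *Conventions and Cited Results*

Write $\Delta=\varphi-\varphi_0$, $\hat\Delta=\hat\varphi-\varphi_0$, $\Lambda=T\lambda$, and $\mathcal L=TQ_T+\Lambda\|\cdot\|_H^2$. Set $\Theta_T=\{\varphi\in\Theta:\|\Delta\|_H\le\sqrt J\}$. Constants, including those in $\lesssim$, do not depend on $T$, on $\varphi$, or on the radii and amplitudes $\varepsilon,M,a$ below. The symbol $O(T^{-\infty})$ denotes decay faster than every power of $T$. Define

$$\omega(\varepsilon)=\frac{\varepsilon}{\sqrt{\varepsilon+h}},\qquad G(\varepsilon,M)=\omega(\varepsilon)\Big(\frac M\varepsilon\Big)^{1/(2l)}\le\varepsilon^{1/2-1/(2l)}M^{1/(2l)} .$$

For $0\le t\le1$, we have $t\omega(\varepsilon)\le\omega(t\varepsilon)\le\sqrt t\,\omega(\varepsilon)$. In particular, $G$ is nondecreasing in both arguments.

We use the following published results.

**(F1)** A ball of radius $M$ in $H^l[0,1]$ can be covered by $\exp\{C(M/\delta)^{1/l}\}$ balls of $L^2$ radius $\delta\le M$ (Birman and Solomjak (1967)).

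**(F2)** Let $W_i$ be independent, with independent copies $W_i'$. For Banach-valued kernels with $H_{ij}(w,w')=H_{ji}(w',w)$, the sums $\sum_{i\ne j}H_{ij}(W_i,W_j)$ and $\sum_{i\ne j}H_{ij}(W_i,W_j')$ have $L^p$ norms, $p\ge1$, that are equivalent up to universal constants (de la Peña and Giné (1999, Theorem 3.1.1)).

**(F3)** Let $\mathcal M=-\mathcal M$ be a set of matrices with Frobenius radius $d_F$. Let $I=\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$ be its entropy integral, with covering numbers $\mathcal N(t)$ in operator norm. For a Rademacher vector $\boldsymbol\epsilon$,

$$E\sup_{\mathsf M\in\mathcal M}\big||\mathsf M\boldsymbol\epsilon|^2-E|\mathsf M\boldsymbol\epsilon|^2\big|\lesssim d_FI+I^2$$

(Krahmer, Mendelson, and Rauhut (2014, Theorem 1.4 and (2.1))).

We also use symmetrization, the inequalities of Bernstein, Dudley, and Rosenthal, and the Efron–Stein inequality $\operatorname{Var}W\le\sum_iE(W-W^{(i)})_+^2$, where $W^{(i)}$ is computed after resampling observation $i$ (see Boucheron, Lugosi, and Massart (2013)).

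*The design.* Only observations with $Z_i\in[-k,1+k]^d$ receive weight, and we discard the others. Partition this cube into $O(J)$ cells of side comparable to $k$. Write $\mathbf K$ for the product kernel.

Since $T/J$ grows as a power of $T$, Bernstein's inequality on a polynomially fine grid shows that the kernel estimator of $f_Z$ converges uniformly on $\mathcal Z$. Likewise, the sums $(J/T)\sum_t\mathbf K((z-Z_t)/k)\mathbf K((z'-Z_t)/k)$ are uniformly within $o_p(1)$ of their means. With probability approaching one (w.p.a.1), each cell therefore contains $O(T/J)$ points, and

$$|B_{ij}|\lesssim\frac JT1\{|Z_i-Z_j|_\infty\le2k\},\qquad
B_{ij}=\frac JT\Big\{c_0\frac{(\mathbf K*\mathbf K)((Z_i-Z_j)/k)}{f_Z(Z_i)}+o(1)\Big\}. \tag{A.1}$$

Here $c_0>0$, and the second relation holds uniformly for $Z_i,Z_j\in[k,1-k]^d$.

By the first relation, $B$ has bounded absolute row sums and bounded operator norm. Also $\operatorname{tr}B\lesssim J$ and $\sum_jB_{ij}^2\lesssim J/T$. A fixed cube $\mathcal Z_0$ interior to $\mathcal Z$ contains, w.p.a.1, at least a constant times $T^2/J$ pairs of points within distance $ck$. The second relation and the law of large numbers thus give

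$$\sum_{i\ne j:\,Z_i,Z_j\in\mathcal Z_0}B_{ij}^2\gtrsim J,\qquad F_T(x,y):=\frac1J\sum_iB_{ii}f(x,y|Z_i)\to F(x,y):=c_*\bar f(x,y), \tag{A.2}$$

uniformly in $(x,y)$, where $c_*>0$. The functions $F_T$ are nonnegative, uniformly bounded, and uniformly Lipschitz. They are $O(T^{-\infty})$ for $x\notin[h,1-h]$, because the density vanishes to infinite order at $x=0,1$.

From now on, expectations are conditional on instruments that have these properties. For a vector $v$, put $|v|_*^2=\max_{\rm cells}(J/T)\sum_{i\in{\rm cell}}v_i^2$. By (A.1), we have $v'Bv\lesssim(J/T)\sum_{\rm cells}(\sum_{i\in\rm cell}|v_i|)^2$. Cauchy–Schwarz within cells gives

$$\|B^{1/2}\operatorname{diag}(v)\|_{\rm op}\lesssim|v|_*,\qquad \|B^{1/2}\operatorname{diag}(v)\|_F\lesssim\sqrt J|v|_* . \tag{A.3}$$

Write $\mathcal U(v,\tilde v)=\sum_{i\ne j}B_{ij}v_i\tilde v_j$. Then $S=\mathcal U(e,e)+S_{\rm diag}$, where $S_{\rm diag}=\sum_iB_{ii}(e_i^2-Ee_i^2)$.

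### A.2. *Bounds on the Criterion*

LEMMA A.1: *Outside an event of probability $O(T^{-\infty})$, $|e(\varphi)-e(\tilde\varphi)|_*\lesssim\omega(\|\varphi-\tilde\varphi\|)$ for all $\varphi,\tilde\varphi\in\Theta$. The standard deviation of each entry satisfies the same bound.*

PROOF: Put $\delta=\|\varphi-\tilde\varphi\|$. Let $\pi_t(x,y)$ be $h^{-2}$ times the area between the two graphs inside the square with center $(x,y)$ and half-side $t$. Then $|b_\varphi-b_{\tilde\varphi}|\lesssim\pi_h$.

With $\chi(x)=h^{-1}\int_{|x'-x|\le2h}|\varphi-\tilde\varphi|\,dx'$, we have $\pi_{2h}\lesssim\min\{1,\chi/h\}$ and $\int\pi_{2h}\,dy\lesssim\chi$. Hence

$$\iint\pi_{2h}^2\lesssim\min\{\delta,\delta^2/h\}\lesssim\omega(\delta)^2 .$$

Since $Th^2/J$ grows as a power of $T$, every product of a cell and a grid square of side $h$ contains $O(Th^2/J)$ observations, outside an event of probability $O(T^{-\infty})$. On the square containing $(X_i,Y_i)$, we have $\pi_h(X_i,Y_i)\le\pi_{2h}$. Therefore $(J/T)\sum_{i\in\rm cell}\pi_h(X_i,Y_i)^2\lesssim\iint\pi_{2h}^2$.

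Centering adds $O(\delta)$, which is $O(\omega(\delta))$ because $\Theta$ is bounded. The variance bound follows from boundedness of the density. *Q.E.D.*

LEMMA A.2: (a) *Consider a separable family of vectors $v=(v_i(X_i,Y_i))_i$, with centered entries bounded by a power of $T$. Suppose that, outside an event of probability $O(T^{-\infty})$, its radius for $|\cdot|_*$ is at most $s$ and its entropy integral is at most $\Gamma$. Here $s\le\Gamma$ are deterministic and $\Gamma\ge T^{-C}$. Then*

$$E\sup|\mathcal U(v,v)|\lesssim\sqrt J\,s\Gamma+\Gamma^2 .$$

(b) *If $T^{-3}\le\varepsilon\le M\le2\sqrt J$ and $\varepsilon\lesssim1$, then*

$$E\sup_{\varphi\in\Theta:\ \|\Delta\|\le\varepsilon,\ \|\Delta\|_H\le M}|S(\varphi)-S(\varphi_0)|\lesssim\sqrt J\,G(\varepsilon,M),$$

*with an additional factor $\log T$ when $l=1$.*

(c) *Uniformly on $\Theta_T$, $|S(\varphi)-S(\varphi_0)|\prec1+\sqrt J\,G(\|\Delta\|,\|\Delta\|_H)$.*

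PROOF: (a) Decouple by (F2), symmetrize each of the two samples, and recouple by (F2). This bounds the expectation by a constant times $E\sup|\sum_{i\ne j}\epsilon_i\epsilon_jB_{ij}v_iv_j|$. Given the data, apply (F3) to the matrices $\pm B^{1/2}\operatorname{diag}(v)$, and use (A.3). The exceptional event contributes $O(T^{-\infty})$.

(b) Put $e^0=e(\varphi_0)$ and $v=e(\varphi)-e^0$. By (F1) and Lemma A.1, we may take $s\lesssim1$ and

$$\Gamma=C\sum_{j\ge0}G(2^{-j}\varepsilon,M).$$

For $l\ge2$ the terms decrease geometrically. For $l=1$ they do not increase, and they decrease geometrically once $2^{-j}\varepsilon<h$. Thus $\Gamma\lesssim G(\varepsilon,M)$, with a factor $\log T$ if $l=1$. In particular $\Gamma\lesssim\sqrt J$, so part (a) gives $E\sup|\mathcal U(v,v)|\lesssim\sqrt J\,\Gamma$.

Next, $4\,\mathcal U(e^0,v)=\mathcal U(v_+,v_+)-\mathcal U(v_-,v_-)$, where $v_\pm=\Gamma^{1/2}e^0\pm\Gamma^{-1/2}v$. These families have radius and entropy integral $O(\Gamma^{1/2})$. Part (a) gives $E\sup|\mathcal U(e^0,v)|\lesssim\sqrt J\,\Gamma$.

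Finally, $B_{ii}\lesssim J/T$ and $\sum_iv_i^2\lesssim T|v|_*^2$. Symmetrization and Dudley's inequality give

$$E\sup|S_{\rm diag}(\varphi)-S_{\rm diag}(\varphi_0)|\lesssim JT^{-1/2}\Gamma=o(\sqrt J\,\Gamma). \tag{A.4}$$

(c) Apply part (b) and Markov's inequality to the $O(\log^2T)$ dyadic pairs $(\varepsilon,M)$. Radii below $T^{-3}$ are covered because $\sqrt J\,G(T^{-3},2\sqrt J)\lesssim1$. *Q.E.D.*

LEMMA A.3: *For deterministic $M\in[1,\sqrt J]$, there is a random variable $\xi(M)\prec Th^{2r}+J^2/T+M^{1/l}$ such that, for all $\varphi\in\Theta$ with $\|\Delta\|_H\le M$,*

$$cT\|m(\varphi)\|_Z^2-\xi(M)\le R(\varphi)\le CT\|m(\varphi)\|_Z^2+\xi(M).$$

PROOF: Moving the convolution from the indicator to the density shows that $|\mu_\varphi-m(\varphi)|\lesssim h^r$. Each derivative of $\mu_\varphi$ is bounded on a fixed neighborhood of $\mathcal Z$, uniformly in $\varphi$.

Fix a small $\kappa>0$, and let $\mathcal V$ be the space of polynomials of degree at most $T^\kappa$ in each coordinate. By Jackson's theorem, $\mu_\varphi$ is uniformly within $O(T^{-\infty})$ of some $v\in\mathcal V$. Replacing $\mu_\varphi$ by $v$ changes $R$ by $O(T^{-\infty})$.

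Expansion in Legendre polynomials gives $|v|+|\nabla v|\le T^{C\kappa}\|v\|_Z$ on $[-k,1+k]^d$, and $\dim\mathcal V\le T^{C\kappa}$, with $C$ independent of $\kappa$. Hence $\sum_iw_i(z)v(Z_i)=v(z)+O(kT^{C\kappa}\|v\|_Z)$. By Chebyshev's inequality, the empirical Gram matrix of an orthonormal basis of $\mathcal V$ converges to the identity in Frobenius norm. For small $\kappa$ we conclude that, w.p.a.1,

$$\tfrac12T\|v\|_Z^2\le v'Bv\le2T\|v\|_Z^2\qquad(v\in\mathcal V).$$

For each basis element $\tilde v$, the entries of $B\tilde v$ are $O(T^{C\kappa})$. Apply Dudley's inequality with the entropy bound in Lemma A.2(b), and then Markov's inequality. W.p.a.1 and uniformly, this gives

$$|v'Be(\varphi)|\le T^{C\kappa}\sqrt T\,\|v\|_ZM^{1/(2l)} .$$

The last sum in $R$ is $O(JT^{C\kappa}\|v\|_Z)$. Young's inequality completes the proof, since $\kappa$ is arbitrarily small. *Q.E.D.*

LEMMA A.4: *Let $\varphi\in\Theta$.*

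(a) $|\Pi(\varphi_0)|\lesssim1$ *and* $|\Pi(\varphi)-\Pi(\varphi_0)|\lesssim\min\{\|\Delta\|+\|\Delta'\|,\ \|\Delta\|/h\}+O(T^{-\infty})$.

(b) *If $\varphi\in C^2$, then*

$$\Pi(\varphi)=c_K\int|\varphi'|F_T(x,\varphi)\,dx+O\big(1+h\|\varphi'\|_\infty^2+h\|\varphi''\|_\infty\big).$$

(c) *If $K\ge0$, then $\Pi(\varphi)\le c_K\int|\varphi'|F_T(x,\varphi)\,dx+C(1+h\|\varphi'\|)$.*

PROOF: We have $\Pi(\varphi)=h^{-1}\iint b_\varphi(1-b_\varphi)F_T$. The bound by $\|\Delta\|/h$ follows from $\iint|b_\varphi-b_{\varphi_0}|\lesssim\|\Delta\|$.

For the other claims, restrict to $x\in[h,1-h]$, at a cost of $O(T^{-\infty})$. Substitute $y=\varphi(x)+ht$, and put $D_s\varphi(x)=\{\varphi(x+hs)-\varphi(x)\}/h$. Then

$$b_\varphi=\int K(s)\bar K(D_s\varphi(x)-t)\,ds,\qquad \Pi(\varphi)=\iint b_\varphi(1-b_\varphi)F_T(x,\varphi(x)+ht)\,dt\,dx .$$

The integrand vanishes for $|t|>1+\sup_{|s|\le1}|D_s\varphi(x)|$. Moreover, $\int|\bar K(v-t)-\bar K(\tilde v-t)|dt\lesssim|v-\tilde v|$ and $\int|D_s\Delta|dx\le\|\Delta'\|$. Since $\varphi_0$ and $F_T$ are Lipschitz, part (a) follows.

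For (b), replace in turn $F_T(x,\varphi+ht)$ by $F_T(x,\varphi)$, $D_s\varphi$ by $s\varphi'$, and $\bar K$ by the indicator of $[0,\infty)$. The errors are $O(h(1+\|\varphi'\|_\infty)^2)$, $O(h\|\varphi''\|_\infty)$, and $O(1)$. After these replacements $b=1-\bar K(t/|\varphi'|)$, and $\int b(1-b)dt=c_K|\varphi'|$. The last identity also holds where $\varphi'=0$.

For (c), let $s,\tilde s,v,\tilde v$ be independent with density $K$. Then $b_\varphi(x,y)=P[y\le\varphi(x+hs)+hv]$, and so

$$\begin{aligned}
\int b_\varphi(1-b_\varphi)F_T\,dy&=\frac12E\Big|\int_{\varphi(x+h\tilde s)+h\tilde v}^{\varphi(x+hs)+hv}F_T(x,y)\,dy\Big|\\
&\le\frac12E\Big|\int_{x+h\tilde s}^{x+hs}|\varphi'(t)|\{F_T(t,\varphi(t))+Ch\}dt\Big|+Ch .
\end{aligned}$$

Integrate over $x$ and use $E|s-\tilde s|=2c_K$. *Q.E.D.*

### A.3. *Oscillating Competitors*

For $|u-\tau|\le a_0$, the density of $(X,U)$ given $Z=z$ is $p(x,u|z)=f(x,g(x,u)|z)\,\partial_ug(x,u)$. Its extension by zero is smooth in $x\in\mathbb R$. Independence of $U$ and $Z$ gives, for $|v|\le a_0$,

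$$\int p(x,u|z)\,dx=1,\qquad m\big(g(\cdot,\tau+v(\cdot)),z\big)=\int\!\!\int_\tau^{\tau+v(x)}p(x,u|z)\,du\,dx . \tag{A.5}$$

By the first identity, there are an interval $I_0\subset(0,1)$ and a cube $\mathcal Z_0$ interior to $\mathcal Z$ such that $f(x,y|z)\ge c$ whenever $x\in I_0$, $|y-\varphi_0(x)|\le c$, and $z\in\mathcal Z_0$.

LEMMA A.5: *Fix $\theta>0$ and an integer $q\ge1/\theta$. There are $a_1,c_1>0$ with the following property. Let $T^{-1}\le a\le a_1$, and let $N$ be a multiple of $2^q$ with $T^\theta\le N\le\min\{c_1/h,J\}$. For large $T$, there is a finite family $\{\varphi_\sigma\}\subset\Theta$ such that:*

(i) $\|\nabla^j(\varphi_\sigma-\varphi_0)\|_\infty\lesssim aN^j$ *for each fixed $j\ge0$, and* $T\|m(\varphi_\sigma)\|_Z^2\le1$;

(ii) $\Pi(\varphi_\sigma)\ge caN-C$;

(iii) *with probability at least $1-C\sqrt a-o(1)$,*

$$\min_\sigma S(\varphi_\sigma)-S(\varphi_0)\le-c\sqrt{JN}\,\omega(a).$$

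PROOF: *Step 1—Construction.* We combine the oscillations in Proposition 1 of GS with Prouhet's signs (see Allouche and Shallit (1999)). Define $t_i\in\{\pm1\}$ by $\sum_{i<2^q}t_ix^i=\prod_{j<q}(1-x^{2^j})$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$ and $\int\psi=0$.

Divide $[0,1]$ into $N/2^q$ equal blocks, indexed by $\alpha=0,1,\dots$. For signs $\sigma=(\sigma_\alpha)$, put $s_{2^q\alpha+i}=\sigma_\alpha t_i$ and

$$\varphi_\sigma(x)=g\Big(x,\ \tau+a\sum_{j=0}^{N-1}s_j\psi(Nx-j)\Big).$$

The derivative bounds are immediate, and $\varphi_\sigma\in\Theta$ if $a_1$ is small. By (A.5),

$$m(\varphi_\sigma,z)=\frac1N\sum_jH_{s_j}(j/N),\qquad H_\pm(t)=\int_0^1\!\!\int_\tau^{\tau\pm a\psi(y)}p(t+y/N,u|z)\,du\,dy .$$

The functions $H_\pm$ are supported in $[-1,1]$, have uniformly bounded derivatives of each order, and integrate to zero. They vanish at $j/N$ unless $0\le j<N$.

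Write $2H_s=(H_++H_-)+s(H_+-H_-)$. The first part contributes $O(N^{-q})$ by Poisson summation. On each block, the second part sums to a finite difference of order $q$, which is $O(N^{-q})$. Thus $|m(\varphi_\sigma,z)|\lesssim N^{-q}\le T^{-1}$, and (i) holds.

By (A.2), $F_T(x,\varphi_\sigma(x))\ge c$ on $I_0$. Also $\int_{I_0}|\varphi_\sigma'|\ge caN-C$. The error in Lemma A.4(b) is $O(1+c_1aN)$, so (ii) holds for small $c_1$.

*Step 2—The gain from one block.* Write $\omega=\omega(a)$. The integral defining $b_\varphi$ is additive over blocks. Hence $b_{\varphi_\sigma}=\bar b+\sum_\alpha\sigma_\alpha d_\alpha$ exactly, where $\bar b$ is the average over $\sigma$. After centering,

$$e(\varphi_\sigma)=\bar e+e^\sigma,\qquad e^\sigma=\sum_\alpha\sigma_\alpha e^\alpha .$$

The function $d_\alpha$ vanishes unless $x$ is within $h$ of block $\alpha$ and $|y-\varphi_0(x)|\lesssim a+h$. This set has area $O((a+h)/N)$, and $|d_\alpha|\lesssim a/(a+h)$. Thus $\iint|d_\alpha|\lesssim a/N$ and $\iint d_\alpha^2\lesssim\omega^2/N$.

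For the reverse bounds, note that $\int d_\alpha dy=K_h*\chi_\alpha$, where $\chi_\alpha$ is half the difference between the two possible curves on the block. We have $\int|\chi_\alpha|\asymp a/N$ and $\int|\chi_\alpha'|\lesssim a$. Since $Nh\le c_1$ is small, $\iint|d_\alpha|\gtrsim a/N$. Cauchy–Schwarz gives $\iint d_\alpha^2\gtrsim\omega^2/N$.

Consider a block in the middle half of $I_0$. Then $E(e_j^\alpha)^2\gtrsim\omega^2/N$ whenever $Z_j\in\mathcal Z_0$. The bounded function $\bar b$ equals $1\{y\le\varphi_0(x)\}$ outside a set of probability $O(a+h)$, so $E\bar e_i^2\ge c$. For $\mathcal U_\alpha=\mathcal U(\bar e,e^\alpha)$, (A.2) yields

$$E\,\mathcal U_\alpha^2=\sum_{i\ne j}B_{ij}^2\big\{E\bar e_i^2\,E(e_j^\alpha)^2+E[\bar e_ie_i^\alpha]\,E[\bar e_je_j^\alpha]\big\}\ge\frac{cJ\omega^2}N-\frac{CJa^2}{N^2}\gtrsim\frac{J\omega^2}N .$$

Put $\upsilon_j=\sum_{i\ne j}B_{ij}\bar e_i$. The $\bar e_i$ are bounded, so $E\upsilon_j^4\lesssim(J/T)^2$. By (F2) and Rosenthal's inequality,

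$$E\,\mathcal U_\alpha^4\lesssim\frac{\omega^4}{N^2}E\Big(\sum_j\upsilon_j^2\Big)^2+\frac{\omega^4}{N(a+h)}\sum_jE\upsilon_j^4\lesssim\Big(\frac{J\omega^2}N\Big)^2\Big(1+\frac N{Th}\Big).$$

Since $N/(Th)\to0$, Hölder's inequality gives $E|\mathcal U_\alpha|\gtrsim\omega\sqrt{J/N}$. These blocks form a positive fraction of all blocks. Therefore

$$W:=\sum_\alpha|\mathcal U_\alpha|=\max_\sigma\mathcal U(\bar e,e^\sigma)\qquad\text{satisfies}\qquad EW\gtrsim\sqrt{JN}\,\omega .$$

*Step 3—Concentration.* We have $2e^\sigma=e(\varphi_\sigma)-e(\varphi_{-\sigma})$, and there are at most $2^N$ sign vectors. Lemma A.2(a) applies with $s\asymp\omega$ and $\Gamma\asymp\omega\sqrt N$. Since $N\le J$,

$$E\max_\sigma|\mathcal U(e^\sigma,e^\sigma)|\lesssim\sqrt{JN}\,\omega^2. \tag{A.6}$$

The supports of the $d_\alpha$ have bounded overlap, so $\hat e_i=\max_\sigma|e_i^\sigma|$ satisfies $E\hat e_i^2\lesssim\omega^2$. Let $B^\circ$ be $B$ with its diagonal removed, and let $\sigma$ attain $W$. With a prime marking the resampled observation,

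$$(W-W^{(i)})_+\lesssim|(B^\circ e^\sigma)_i|+(\hat e_i+\hat e_i')|\upsilon_i| .$$

The variable $\upsilon_i$ does not involve observation $i$. The expected sum of squares of the second terms is therefore $O(J\omega^2)$. For the first terms, $B^2\le CB$ gives

$$|B^\circ e^\sigma|^2\lesssim|\mathcal U(e^\sigma,e^\sigma)|+\sum_iB_{ii}\hat e_i^2 .$$

By (A.6), this also has expectation $O(J\omega^2)$. The Efron–Stein inequality gives $\operatorname{Var}W\lesssim(EW)^2/N$. Hence $W\ge EW/2$ w.p.a.1.

*Step 4—Conclusion.* Choose $\sigma$ with $\mathcal U(\bar e,e^\sigma)=-W$. Then

$$S(\varphi_\sigma)-S(\varphi_0)=-2W+\mathcal U(e^\sigma,e^\sigma)+\mathcal U(\bar e-e^0,\bar e+e^0)+S_{\rm diag}(\varphi_\sigma)-S_{\rm diag}(\varphi_0).$$

By (A.6), the second term exceeds $EW/2$ with probability $O(\omega)=O(\sqrt a)$. By Lemma A.1, the third has second moment $O(J\omega^2)$. The diagonal difference is $o_p(\sqrt{JN}\omega)$, by (A.4) with $\Gamma\asymp\omega\sqrt N$. This proves (iii). *Q.E.D.*

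### A.4. *Proof of Proposition 1*

We begin with two facts used in all the remaining proofs. First, $E[TQ_T(\varphi_0)]\lesssim J+Th^{2r}$ and $\Lambda\|\hat\varphi\|_H^2\le\mathcal L(\varphi_0)$. Hence $\|\hat\varphi\|_H^2=O_p(1+J/\Lambda)$, and $\hat\varphi\in\Theta_T$ w.p.a.1. Second, by (2.1),

$$\begin{aligned}
\mathcal L(\varphi)-\mathcal L(\varphi_0)={}&\Lambda(\|\varphi\|_H^2-\|\varphi_0\|_H^2)+R(\varphi)-R(\varphi_0)\\
&+S(\varphi)-S(\varphi_0)-Jh\{\Pi(\varphi)-\Pi(\varphi_0)\}.
\end{aligned} \tag{A.7}$$

If $\gamma<\gamma^*$, then $\Lambda$ exceeds $\sqrt J$, $Jh$, and $Th^{2r}$ by a power of $T$. Also $J^2/T\lesssim Jh^2$. Thus $\xi(\sqrt J)=o_p(\Lambda)$. Apply Lemmas A.2(c), A.3, and A.4(a) to (A.7) at $\hat\varphi$:

$$c\lambda^{-1}\|m(\hat\varphi)\|_Z^2+\|\hat\varphi\|_H^2-\|\varphi_0\|_H^2\le o_p(1)(1+\|\hat\Delta\|_H).$$

It follows that $\|\hat\varphi\|_H\le\|\varphi_0\|_H+o_p(1)$ and $\|m(\hat\varphi)\|_Z=o_p(1)$.

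Take any deterministic sequence in $\Theta$ with these two properties. Each subsequence has a further subsequence that converges weakly in $H^l$ and strongly in $L^2$. Its limit lies in $\Theta$ and solves (1.1) on $\mathcal Z$, so it equals $\varphi_0$. The bound on the norms then gives strong convergence in $H^l$. This proves the claim. *Q.E.D.*

### A.5. *Proof of Proposition 2*

*Step 1—A low value of the criterion.* Let $N_*$ solve $\Lambda N_*^{2l}=\sqrt{JN_*}+JhN_*$. Since $\gamma>\gamma^*$, $N_*$ grows as a power of $T$. Also $N_*\lesssim J^{1/3}+Jh=o(J)$.

Take $\theta$ small enough in Lemma A.5, and let $N$ be the largest multiple of $2^q$ not exceeding $\min\{N_*,c_1/h\}$. Put

$$D=\sqrt{JN}+JhN .$$

Then $\Lambda N^{2l}\le D\lesssim J$, so the competitors lie in $\Theta_T$. Each of $\Lambda$, $\sqrt J$, and $Jh$ is smaller than $D$ by a power of $T$. Hence $\xi(\sqrt J)=o_p(D)$.

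Fix a small $a$, and note that $\omega(a)\ge a$ for large $T$. By (A.7) and Lemmas A.3–A.5, with probability at least $1-C\sqrt a-o(1)$,

$$\mathcal L(\hat\varphi)-\mathcal L(\varphi_0)\le\{Ca^2-ca+o_p(1)\}D\le-c'aD. \tag{A.8}$$

*Step 2—Proof of part (a).* On $\{\|\Delta\|_H\le\sqrt N\}$, Lemmas A.2–A.4 bound (A.7) below by

$$-C\Lambda-2\xi(\sqrt J)-T^\kappa\sqrt J\,N^{1/4}-CJh\sqrt N ,$$

w.p.a.1 for each $\kappa>0$. For small $\kappa$, this is $-o_p(D)$. Since $a$ in (A.8) is arbitrarily small, $P[\|\hat\Delta\|_H>\sqrt N]\to1$.

*Step 3—Proof of part (b).* Let $l\ge2$, and consider $\varphi\in\Theta_T$ with $\|\Delta\|\le\varepsilon\le1$.

Suppose first that $N_*\le c_1/h$, so that $\Lambda N^{2l}\asymp D$. Put $t=\|\Delta\|_H/N^l$. Sobolev interpolation gives

$$\|\Delta\|+\|\Delta'\|\lesssim\varepsilon^{1-1/l}\|\Delta\|_H^{1/l}\le\varepsilon^{1/2}(1+t)N .$$

Let $\Xi_j$ be the supremum in Lemma A.2(b) with $M=2^jN^l$. Put $\Xi=\sum_j2^{-j}\Xi_j$, where the sum runs over $j\ge0$ with $2^jN^l\le2\sqrt J$. Then

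$$|S(\varphi)-S(\varphi_0)|\le2(1+t)\Xi,\qquad E\Xi\lesssim\varepsilon^{1/4}\sqrt{JN}\sum_j2^{-3j/4}\lesssim\varepsilon^{1/4}D .$$

Set $V=C\varepsilon^{1/2}+2\Xi/D$, so that $EV\lesssim\varepsilon^{1/4}$. Since $\|\varphi\|_H^2\ge\|\Delta\|_H^2/2-\|\varphi_0\|_H^2$, (A.7) gives, uniformly,

$$\frac{\mathcal L(\varphi)-\mathcal L(\varphi_0)}D\ge ct^2-(1+t)V-o_p(1)\ge-V-CV^2-o_p(1).$$

Suppose next that $N_*>c_1/h$, so that $D\asymp J$. By Lemma A.4(a), the length term in (A.7) is $O(J\varepsilon)$. By Lemma A.2(c), the fluctuation is $\prec J^{5/8}$. The ratio above is therefore at least $-C\varepsilon-o_p(1)$.

In both cases, for $\varepsilon$ small enough given $a$, the ratio exceeds $-c'a$ on the whole ball with probability at least $1-\sqrt a-o(1)$. Together with (A.8), this gives $P[\|\hat\Delta\|\le\varepsilon]\le C\sqrt a+o(1)$. Choose $a$ with $C\sqrt a\le\alpha$. *Q.E.D.*

### A.6. *Proof of Proposition 3*

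Put $N=Jh/\Lambda$ and $D=JhN=\Lambda N^2$. Since $\zeta\ge2\eta$ and $\gamma>\gamma^*$, we have $\sqrt J\lesssim Jh$, and $N$ grows as a power of $T$. A nonnegative kernel has $r=2$, so $\Lambda\gg Th^4\gg Jh^2$. It follows that $Nh\to0$ and $N=o(\sqrt J)$. Moreover, $\xi(\sqrt J)=o_p(D)$.

*Step 1—Lower bound.* For $\varphi\in\Theta_T$, put $t=\|\varphi\|_H/N$. By Lemma A.2(c), the fluctuation in (A.7) is $o_p(D)(1+t)$. Lemma A.4(c) and (A.2) give

$$\frac{\mathcal L(\varphi)-\mathcal L(\varphi_0)}D\ge t^2-c_K\int\frac{|\varphi'|}NF(x,\varphi)\,dx-o_p(1)(1+t).$$

At $\hat\varphi$ the left side is nonpositive, so $t=O_p(1)$. Since $t^2\ge\int(\varphi'/N)^2$, completing the square yields

$$\{\mathcal L(\hat\varphi)-\mathcal L(\varphi_0)\}/D\ge-\tfrac14c_K^2c_*^2\,\Psi(\hat\varphi)-o_p(1). \tag{A.9}$$

*Step 2—A competitor with two scales.* Fix a small $\vartheta>0$. Let $\chi$ be smooth and 1-periodic, with mean zero, $|\chi'|\le1$, and $\int_0^1|\chi'|\ge1-\vartheta$. Put $\nu=\lfloor\sqrt N\rfloor$ and $F^\psi(x,y)=F(x,g(x,\tau+\psi(y)))$. Define

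$$\Phi(x)=\frac N\vartheta\int_0^x\Big\{\vartheta+\frac{c_KF^\psi(s,\nu s)}{2\,\partial_ug(s,\tau+\psi(\nu s))}\Big\}ds,\qquad
\varphi^*(x)=g\big(x,\tau+\psi(\nu x)+\vartheta\chi(\Phi(x))\big).$$

For small $\psi$ and $\vartheta$, we have $\varphi^*\in\Theta_T$ when $T$ is large.

Let $H(x,y,y')$ be smooth, 1-periodic in $y$ and $y'$, and zero for $x\notin[0,1]$. Then

$$\int_0^1H(x,\nu x,\Phi(x))\,dx=\int_{[0,1]^3}H+O(T^{-\infty}). \tag{A.10}$$

To see this, expand $H$ in a Fourier series in $y'$. Since $\Phi'\ge N$ and $\Phi^{(j+1)}=O(N\nu^j)$, each integration by parts gains a factor $O(\nu/N)$ on the nonzero modes. Expand the zero mode in $y$; there each integration by parts gains $O(1/\nu)$ on the nonzero modes. By approximation, (A.10) also holds with error $o(1)$ for $H$ that is merely continuous on $[0,1]\times\mathbb R^2$ and periodic in its last two arguments.

Apply (A.10) to $H=\int_\tau^{\tau+\psi(y)+\vartheta\chi(y')}p(x,u|z)du$, whose integral is zero by (A.5). This gives $m(\varphi^*,z)=O(T^{-\infty})$ uniformly on $\mathcal Z$. Next,

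$$(\varphi^*)'/N=\tfrac12c_KF^\psi(x,\nu x)\chi'(\Phi)+O(\vartheta)+o(1),\qquad(\varphi^*)''=O(N^2).$$

Since $Nh\to0$, the error in Lemma A.4(b) is $o(N)$. The mean of $\chi'^2-2|\chi'|$ is at most $\vartheta-1$. Hence (A.7) and (A.10) give

$$\frac{\mathcal L(\varphi^*)-\mathcal L(\varphi_0)}D\le-\tfrac14c_K^2c_*^2\int_0^1\Psi\big(g(\cdot,\tau+\psi(y))\big)dy+C\vartheta+o_p(1),$$

with $C$ independent of $\vartheta$. Compare with (A.9) and let $\vartheta\to0$ to obtain (3.1).

*Step 3—The two cases.* In case (a), a small nonzero $\psi$ makes the integral in (3.1) strictly larger than $\Psi(\varphi_0)$. The claim follows because $\Psi$ is Lipschitz on $L^2$.

In case (b), take $\psi=0$. The nonnegative function $\bar f(x,\varphi_0)^2-\bar f(x,\hat\varphi)^2$ then has integral $o_p(1)$. By uniqueness of the maximizers, $\{x:|\hat\Delta(x)|>\varepsilon\}$ has measure $o_p(1)$ for every $\varepsilon>0$. Truncating a function to $[-1,2]$ keeps it in $\Theta$ and leaves $Q_T$ unchanged. It strictly lowers the penalty unless the function already has that range. Hence $-1\le\hat\varphi\le2$, and $L^2$ convergence follows. *Q.E.D.*

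### A.7. *Proof of Proposition 4*

*Step 1—A local bound.* By Proposition 1, we may restrict $M=\|\Delta\|_H$ to be smaller than any fixed constant. Taylor's formula gives $\|m(\varphi)-A\Delta\|_Z\lesssim\|\Delta\|^2$. Assumption 4 therefore implies

$$\big|\|\varphi\|_H^2-\|\varphi_0\|_H^2-M^2\big|=2|\langle w,A\Delta\rangle_Z|\lesssim\|m(\varphi)\|_Z+\|\Delta\|^2. \tag{A.11}$$

Injectivity of $A$ and compactness of the embedding give $\|\Delta\|^2\le\vartheta M^2+C_\vartheta\|A\Delta\|_Z^2$ for every $\vartheta>0$ (Ehrling's lemma). For small $M$, it follows that $\|\Delta\|^2\le2\vartheta M^2+C_\vartheta'\|m(\varphi)\|_Z^2$. Taking $\vartheta$ small, we obtain

$$\|\varphi\|_H^2-\|\varphi_0\|_H^2\ge M^2/2-C\|m(\varphi)\|_Z .$$

Now $\Lambda\delta_T^2\asymp\Lambda\lambda+1+Th^{2r}+J^2/T+(Jh)^2/\Lambda$, so $\xi(1)\prec\Lambda\delta_T^2$. Apply Lemmas A.2–A.4 and Young's inequality to (A.7). For every $\kappa>0$, w.p.a.1 and uniformly in this neighborhood,

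$$\mathcal L(\varphi)-\mathcal L(\varphi_0)\ge\tfrac14\Lambda M^2-T^\kappa\big\{\Lambda\delta_T^2+\sqrt J\,G(\|\Delta\|,M)\big\}. \tag{A.12}$$

*Step 2—Proof of part (a).* The definition of $\rho_T$ gives $\sqrt J\,\omega(\rho_T)\asymp\Lambda\rho_T^2$. Also $G(\|\Delta\|,M)\le\omega(M)\le\omega(\rho_T)(1+M/\rho_T)$. At $\hat\varphi$, (A.12) becomes $M^2\lesssim T^\kappa(\delta_T^2+\rho_T^2+\rho_TM)$, which proves the claim.

*Step 3—Proof of part (b).* Fix a small $\theta\in(0,\theta_0)$. Apply Lemma A.5, with $\theta/(5l)$ in place of $\theta$, to $a=T^{-\theta}\rho_T\to0$ and $N\asymp T^{\theta/(4l)}$. The terms of (A.7) are bounded as follows.

- By (A.11), the penalty increases by $O(T^{-3\theta/2}\Lambda\rho_T^2+\Lambda\delta_T^2)$.
- The length term is $O(JhaN)=O(\Lambda\delta_TaN)=O(T^{-3\theta/2}\Lambda\rho_T^2)$.
- The terms in $R$ are $\prec\Lambda\delta_T^2\le T^{-2\theta_0}\Lambda\rho_T^2$.
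- W.p.a.1, some $\sigma$ lowers $S$ by at least $c\sqrt J\,\omega(a)\gtrsim T^{-\theta}\Lambda\rho_T^2$.

Hence $\mathcal L(\hat\varphi)-\mathcal L(\varphi_0)\le-cT^{-\theta}\Lambda\rho_T^2$ w.p.a.1. By (A.12),

$$G(\|\hat\Delta\|,\|\hat\Delta\|_H)\ge T^{-2\theta}\omega(\rho_T)\qquad\text{w.p.a.1}.$$

The left side is at most $\omega(\|\hat\Delta\|_H)$, so $\|\hat\Delta\|_H\ge T^{-4\theta}\rho_T$.

Now let $l\ge2$. By part (a), $\|\hat\Delta\|_H\le T^\theta\rho_T$ w.p.a.1. If $\|\hat\Delta\|\le\rho_T$, the left side is then at most $T^{\theta/4}(\|\hat\Delta\|/\rho_T)^{1/4}\omega(\rho_T)$. Thus $\|\hat\Delta\|\ge T^{-9\theta}\rho_T$ w.p.a.1. Since $\theta$ is arbitrarily small, the proof is complete. *Q.E.D.*
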